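\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{theorem}{Theorem}
\newtheorem*{prop}{Proposition}
\newtheorem*{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\artanh}{artanh}

\title{Exact Feature Conditions for\\ Hereditary Maximum Entropy Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax regression on binary features reproduces the maximum entropy model of the data when the features are sufficient and conditionally independent given the label. Zheng, Sang and Xu stated that both conditions are also necessary, but independence is not. This paper replaces their theorem by one with a weaker hypothesis, a stronger conclusion and a valid converse. For strictly positive distributions without redundant features, and for any number of features and classes, we determine exactly when softmax is correct on every subset of the features. The features must split into conditionally independent blocks of four explicit kinds: chains, rings, triples and quadruples. We also prove that correctness after deleting up to two features implies correctness after deleting any number, and that one deletion is not enough.
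\end{abstract}

\section{Introduction}
Most neural classifiers end in a softmax layer. A standard justification is the Maximum Entropy (ME) principle \citep{jaynes}, under which linear constraints lead to log-linear predictors \citep{berger}. \citet{zheng} asked which binary features $T=(T_1,\dots,T_n)$ of an input $X$ make softmax equivalent to the ME model of the full data $(X,Y)$. Their \emph{Maximum Entropy Equivalence Theorem} names two conditions: $T$ is sufficient for $Y$, and the $T_i$ are independent given $Y$. These conditions do imply equivalence. The stated converse fails, since softmax only needs affine log-likelihood ratios, as is classical in logistic discrimination \citep{anderson}. On the other hand, conditional independence gives more than the theorem claims: softmax stays correct whichever features are deleted. We call this \emph{hereditary equivalence}, and find the conditions that are necessary and sufficient for it.

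The effect of deleting features from a logistic model has been studied from several sides. Collapsibility theory asks when coefficients stay unchanged \citep{wermuth87}, and \citet{stanghellini} give exact formulas for their change when binary covariates are removed. \citet{lobo} show that, for marginally independent features with unbounded support and suitable exponential moments, deleting a relevant feature destroys the logistic form. They also treat Gaussian classes with a common covariance, where linear prediction survives. \citet{muller} point to the lack of conditions under which a logistic model holds on every missingness pattern, and prove an approximate result for Gaussian inputs. The closest classification is that of \citet{barlev}, motivated by natural exponential families whose projections are again such families. It concerns a continuum of distributions, whereas a classifier supplies finitely many, possibly only two. To our knowledge, hereditary equivalence for binary features has not been classified before.

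This paper gives the classification.
\begin{itemize}
\item Section 2 revisits the theorem of \citet{zheng} and separates its valid direction from its invalid one.
\item Section 3 defines four kinds of feature blocks and states the \emph{Hereditary Maximum Entropy Equivalence Theorem}.
\item Section 4 reduces the $2^n$ feature subsets to those missing at most two features.
\item Section 5 explains when conditional independence really is necessary, and bounds the loss when the feature conditions hold only approximately.
\end{itemize}
There are three contributions:
\begin{enumerate}
\item We weaken conditional independence to a block condition that allows all $n$ features to be connected, and obtain correctness of softmax on every feature subset.
\item We prove that the block condition is necessary. No graphical model or bound on the order of interactions is assumed. This is the main technical result.
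\item We prove that two deletions decide the property for every $n$, and that the number two is optimal.
\end{enumerate}

\section{Revisiting Maximum Entropy Equivalence}
The label $Y$ takes finitely many values, at least two. The feature vector $T\in\{0,1\}^n$ is computed from $X$, possibly with independent randomness. We use the signs $s_i=2T_i-1$, and write $s_A$ for the coordinates in $A\subseteq[n]=\{1,\dots,n\}$ and $s_{-i}$ for all coordinates but $i$. \textbf{Throughout, we assume $P(s,y)>0$ for all $s$ and $y$.}

The original ME model maximizes $H(\hat Y|X)$ subject to $(X,\hat Y)$ having the law of $(X,Y)$. The constraint determines its solution, which is $P(Y|X)$. A softmax model has the form
\[
q(y|s)\propto\exp\Big(b(y)+\sum_i\theta_i(y)s_i\Big).
\]
\emph{Equivalence} means that some such model equals $P(y|X)$ almost surely. The conditions of \citet{zheng} are:
\begin{description}
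\item[$<$condition 1$>$:] $I(X;Y|T)=0$;
\item[$<$condition 2$>$:] $T_1,\dots,T_n$ are mutually independent given $Y$.
\end{description}

\begin{prop}[Classical]
Equivalence holds if and only if condition 1 holds and
\begin{equation}\label{tilt}
P(s|y)\propto R(s)\exp\Big(\sum_i\theta_i(y)s_i\Big)
\end{equation}
for some weights $\theta$ and a positive function $R$ not depending on $y$.
\end{prop}
\begin{proof}
The posterior $P(y|X)=P(y|X,T)$ is a function of $T$ exactly when condition 1 holds, and it then equals $P(y|s)$. By Bayes' rule, \eqref{tilt} makes $P(y|s)$ a softmax. Conversely, given a softmax, take $R(s)$ to be $P(s)$ divided by its normalizer.
\end{proof}

Condition 2 is therefore not necessary. For example, take $X=T$, $n=2$, $y=\pm1$ and $P(s|y)\propto\exp(s_1s_2+ys_1+ys_2)$. Equivalence holds, yet the features are dependent in both classes.

The softmax of \citet{zheng} reads the confidences $E[T_i|X]$. For deterministic features, as in this example, these are the bits themselves. For random features, our equivalence implies theirs: the log-odds given $X$ are almost surely affine in $T$, and we may take expectations given $X$. Our necessity statements concern the softmax that reads the bits.

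\section{Feature Conditions for Hereditary Equivalence}
In \eqref{tilt} the function $R$ is arbitrary. This section determines which $R$ and $\theta$ keep the softmax form when features are deleted.

\subsection{Hereditary Equivalence \& Admissible Blocks}

\begin{definition}[Hereditary Equivalence]
A set $A\subseteq[n]$ is \emph{solvable} if $P(y|s_A)$ is a softmax model in $s_A$, with weights and biases that may depend on $A$. \emph{Hereditary equivalence} means that equivalence holds and every $A\subseteq[n]$ is solvable.
\end{definition}

Here $P(y|s_A)$ is the feature-based ME model that matches the joint law of $(T_A,Y)$. Suppose each feature is hidden independently of everything else, with a probability in $(0,1)$, and the classifier knows which are hidden. Then one softmax per pattern attains the optimal cross-entropy exactly when every set is solvable.

\begin{definition}[Redundant Feature]
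Feature $i$ is \emph{redundant} if $s_i$ and $Y$ are independent given $s_{-i}$. Under \eqref{tilt}, this means that $\theta_i(y)$ is constant in $y$.
\end{definition}

The \emph{odds ratio} of a positive table $M$ on $\{\pm1\}^2$ is $M_{++}M_{--}/(M_{+-}M_{-+})$. Below, $g_i$ and $J_{ij}$ are real numbers, and $\sigma,\sigma_i$ are functions from classes to $\{\pm1\}$.

\begin{definition}[Admissible Block]\label{adm}
A set $B$ of features is an \emph{admissible block} if $P(s_B|y)\propto R(s_B)\exp(\sum_{i\in B}\theta_i(y)s_i)$ in one of the following ways.
\begin{description}
\item[Chain.] The features form a path with at least one vertex, and $R=\exp(\sum J_{ij}s_is_j)$, summed over its edges. The end features have arbitrary weights. All other features have $\theta_i(y)=g_i\sigma(y)$, with one common $\sigma$.
\item[Ring.] The features form a cycle, $R=\exp(\sum J_{ij}s_is_j)$ is summed over its edges, and all features have $\theta_i(y)=g_i\sigma(y)$, with one common $\sigma$.
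\item[Triple.] $|B|=3$, $\theta_i(y)=g_i\sigma_i(y)$, and every $i\in B$ satisfies the balance equation \eqref{balance}.
\item[Quadruple.] $|B|=4$, $R(-s_B)=R(s_B)$, $\theta_i(y)=g_i\sigma_i(y)$, and every $i\in B$ satisfies \eqref{balance}. In addition, whenever $\sigma_i\sigma_j$ is not constant, the two tables $\sum_{s_i,s_j}R(s_B)e^{g_is_i\pm g_js_j}$ have the same odds ratio.
\end{description}
To state the balance equation, put
\begin{equation}\label{field}
\phi_i(s_{-i})=\frac12\log\frac{R(s_i=1,s_{-i})}{R(s_i=-1,s_{-i})}.
\end{equation}
Let $\alpha_1,\dots,\alpha_4$ be the values of $\tanh(\phi_i)\prod_{k\in B\setminus\{i\}}s_k$ at the four states of the other features. For a quadruple, use one state from each of the four pairs $\pm s_{-i}$. The equation is
\begin{equation}\label{balance}
\sum_a\alpha_a+\tanh^2(g_i)\sum_{a<b<c}\alpha_a\alpha_b\alpha_c=0.
\end{equation}
\end{definition}

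With two classes and no redundant feature, $\sigma_i\sigma_j$ is always constant, so the additional requirement on quadruples is empty. Section 4 exhibits triples and quadruples with interactions of order three and four.

\subsection{Hereditary Maximum Entropy Equivalence Theorem}

\begin{theorem}[Hereditary Maximum Entropy Equivalence Theorem]
The following two conditions imply hereditary equivalence. If no feature is redundant, they are also necessary for it.
\begin{description}
\item[$<$condition 1$>$:] $I(X;Y|T)=0$;
\item[$<$condition 2$^*$$>$:] the features can be partitioned into admissible blocks that are mutually independent given $Y$.
\end{description}
\end{theorem}

The proof is in Section A of the Appendix. Condition 2 is the special case of condition 2$^*$ in which every block is a single feature. Sufficiency for chains and rings uses the classical summation over runs of Ising spins \citep{fisher}. Related closure properties of sign-symmetric models and cycles appear in \citet{marchetti} and \citet{wermuth17}. The main content is that the list in Definition~\ref{adm} is complete.

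The theorem also applies in part when redundant features are present. Under hereditary equivalence, deleting all of them leaves the posterior and the other weights unchanged. The remaining features must therefore satisfy condition 2$^*$.

\section{Reducing Hereditary Equivalence to Two Deletions}
Hereditary equivalence involves $2^n$ feature sets. Only $1+n+\binom n2$ of them need to be examined.

\begin{theorem}[Two-Deletion Theorem]
Suppose no feature is redundant. If every set of at least $n-2$ features is solvable, then every set is solvable. For each $n\ge5$, this fails with $n-1$ in place of $n-2$. If redundant features are allowed, no fixed number of deletions suffices.
\end{theorem}

This theorem is proved in Section B of the Appendix. One deletion already forces each connected group of interacting features to be a path, a cycle or a complete graph. A second deletion excludes the large complete graphs.

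Such graphs do survive one deletion. For $|\ell|<h$, define
\begin{equation}\label{F}
F_h(\ell)=\frac{\sinh((h+\ell)/2)}{\sinh((h-\ell)/2)}.
\end{equation}
Fix $w>0$ and $c\ge0$ with $c+(n-1)w<h$. Let $\nu(s)$ count the positive coordinates of $s$, and for $y=\pm1$ set
\begin{equation}\label{example}
P(s|y)\propto e^{\frac{yh}2\sum_is_i}\prod_{k=0}^{\nu(s)-1}F_h\big(c+w(2k-n+1)\big).
\end{equation}
In this model every pair of features interacts, and every single deletion leaves a solvable set. The case $n=3$, $c=w$ is a triple with a third-order interaction. The case $n=4$, $c=0$ is a quadruple with a fourth-order interaction. These facts are checked in Section B.

\section{Explaining Conditional Independence via Heredity}

\subsection{Explaining When Independence Is Necessary}
Two features \emph{interact} if they are dependent given $Y$ and all the other features. The next result shows how much of the converse claimed by \citet{zheng} can be recovered.

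\begin{cor}[Recovery of Conditional Independence]
Suppose equivalence holds and no feature is redundant.
\begin{enumerate}
\item Under hereditary equivalence, each feature interacts with at most three others. The bound is attained.
\item Suppose each weight function $\theta_i$ takes at least three values. Then equivalence is hereditary if and only if the features split into conditionally independent blocks of size at most two.
\item Condition 2 holds if and only if, after any single deletion, the posterior is obtained by keeping the remaining weights and changing only the biases.
\end{enumerate}
\end{cor}

Part 3 is a collapsibility statement in the tradition of \citet{wermuth87}. Parts 1 and 2 show that even when all weights may be refitted, binary features can depart only sparsely from condition 2. This contrasts with Gaussian features, for which any common covariance matrix is allowed.

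\subsection{Explaining Approximate Equivalence}
The standard chain rule for relative entropy turns sufficiency into a loss bound. Let $\Delta$ be the infimum of $\mathrm{KL}(P_{T,Y}\|Q)$ over positive laws $Q$ satisfying condition 2$^*$.

\begin{cor}[Approximate Equivalence]
For every $A\subseteq[n]$,
\[
\inf_{q\ \mathrm{softmax}}E[-\log q(Y|s_A)]-H(Y|X)\le I(X;Y|T_A)+\Delta.
\]
Moreover, $\Delta\le\sum_iH(T_i|Y)-H(T|Y)$.
\end{cor}

Both corollaries are proved in Section C of the Appendix.

\section{Conclusion and Future Work}
For positive distributions of non-redundant binary features, softmax agrees with maximum entropy on all feature subsets exactly when the features are assembled from chains, rings, triples and quadruples. Two deletions decide whether this is so. Two directions remain open: (1) distributions with zero cells, or the full joint structure in the presence of redundant features; (2) features with more than two values.

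\begin{thebibliography}{99}
\bibitem[Anderson(1972)]{anderson} J.~A. Anderson. Separate sample logistic discrimination. \emph{Biometrika}, 59, 1972.
\bibitem[Bar-Lev et~al.(1994)]{barlev} S.~K. Bar-Lev, D.~Bshouty, P.~Enis, G.~Letac, I-L. Lu and D.~Richards. The diagonal multivariate natural exponential families and their classification. \emph{Journal of Theoretical Probability}, 7, 1994.
\bibitem[Berger et~al.(1996)]{berger} A.~L. Berger, S.~A. Della Pietra and V.~J. Della Pietra. A maximum entropy approach to natural language processing. \emph{Computational Linguistics}, 22, 1996.
\bibitem[Fisher(1959)]{fisher} M.~E. Fisher. Transformations of Ising models. \emph{Physical Review}, 113, 1959.
\bibitem[Jaynes(1957)]{jaynes} E.~T. Jaynes. Information theory and statistical mechanics. \emph{Physical Review}, 106, 1957.
\bibitem[Lovitz and Petrov(2021)]{lovitz} B.~Lovitz and F.~Petrov. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633, 2021.
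\bibitem[Marchetti and Wermuth(2015)]{marchetti} G.~M. Marchetti and N.~Wermuth. Palindromic Bernoulli distributions. arXiv:1510.09072, 2015.
\bibitem[Muller et~al.(2025)]{muller} C.~Muller, E.~Scornet and J.~Josse. When pattern-by-pattern works: Theoretical and empirical insights for logistic models with missing values. arXiv:2507.13024, 2025.
\bibitem[Reyero Lobo et~al.(2024)]{lobo} A.~Reyero Lobo, A.~Ayme, C.~Boyer and E.~Scornet. A primer on linear classification with missing data. arXiv:2405.09196, 2024.
\bibitem[Stanghellini and Doretti(2018)]{stanghellini} E.~Stanghellini and M.~Doretti. On marginal and conditional parameters in logistic regression models. arXiv:1804.03062, 2018.
\bibitem[Wermuth(1987)]{wermuth87} N.~Wermuth. Parametric collapsibility and the lack of moderating effects in contingency tables with a dichotomous response variable. \emph{Journal of the Royal Statistical Society B}, 49:353--364, 1987.
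\bibitem[Wermuth and Marchetti(2017)]{wermuth17} N.~Wermuth and G.~M. Marchetti. Generating large Ising models with Markov structure via simple linear relations. arXiv:1704.01649, 2017.
\bibitem[Zheng et~al.(2017)]{zheng} G.~Zheng, J.~Sang and C.~Xu. Understanding deep learning generalization by maximum entropy. arXiv:1711.07758, 2017.
\end{thebibliography}

\appendix
\section*{APPENDIX}
\section{Proof of Hereditary Maximum Entropy Equivalence Theorem}

We prove seven lemmas and then assemble the theorem. Lemmas~\ref{del} and~\ref{suff} give sufficiency. The others are needed for necessity.

Call a positive function \emph{log-affine} if its logarithm is affine. By Bayes' rule, $A$ is solvable exactly when all ratios $P(s_A|y')/P(s_A|y)$ are log-affine. Every function of one sign is affine, and every odd function of two signs is linear. The ratio of two positive $2\times2$ tables is log-affine exactly when their odds ratios agree.

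Assume \eqref{tilt}, and expand $\log R=\sum_CJ_C\prod_{k\in C}s_k$. The function in \eqref{field} is then
\begin{equation}\label{fourier}
\phi_i=\sum_{C\ni i}J_C\prod_{k\in C\setminus\{i\}}s_k.
\end{equation}
Let $G$ be the graph joining interacting features. Thus $i$ and $j$ are adjacent exactly when the odds ratio of $R$ in $(s_i,s_j)$ differs from $1$ at some state of the other features. Equivalently, $J_C\ne0$ for some $C\supseteq\{i,j\}$.

\begin{lemma}\label{del}
Assume \eqref{tilt}.
\begin{enumerate}
\item[(a)] A set $A$ with complement $D$ is solvable if and only if, for all $y,y'$, the function
\[
E\Big[\exp\sum_{i\in D}\big(\theta_i(y')-\theta_i(y)\big)s_i\ \Big|\ s_A,\ Y=y\Big]
\]
is log-affine. The conditional law used here depends on $y$ only through $(\theta_i(y))_{i\in D}$.
\item[(b)] The components of $G$ are independent given $Y$, and each has a law of the form \eqref{tilt}.
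\item[(c)] For any partition into conditionally independent blocks, $A$ is solvable if and only if its intersection with each block is solvable.
\end{enumerate}
\end{lemma}
\begin{proof}
The ratio $P(s_A|y')/P(s_A|y)$ is the expectation of $P(s|y')/P(s|y)$ given $s_A$ and $Y=y$. It is thus the displayed function times a constant times $\exp\sum_{k\in A}(\theta_k(y')-\theta_k(y))s_k$. The weights on $A$ cancel in the conditional law of $s_D$. This proves (a).

Every $C$ with $J_C\neq0$ lies inside one component, so $R$ factors over components. This proves (b). A sum of functions of disjoint sets of variables is affine exactly when each summand is, which proves (c).
\end{proof}

\begin{lemma}\label{suff}
Every subset of an admissible block is solvable.

Conversely, let $B$ have a law of the form \eqref{tilt} with nonconstant weights $\theta_i=g_i\sigma_i$. Suppose $|B|=3$, or $|B|=4$ and $R$ is even. If all subsets of $B$ missing at most two features are solvable, then $B$ is a triple or a quadruple.
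\end{lemma}
\begin{proof}
Consider a chain or ring and a nonempty set of retained features. The sum over deleted features factors over their maximal runs. Each run contributes a function of its retained neighbors. If it has only one, the contribution is log-affine. If it has two, say $k$ and $l$, the run contains no end of a chain. Its contribution $M_{\sigma(y)}(s_k,s_l)$ then depends on the class only through $\sigma(y)$. Reversing the summed signs gives $M_-(s_k,s_l)=M_+(-s_k,-s_l)$. Hence $\log(M_+/M_-)$ is odd, and so linear. All other factors are log-affine or do not depend on the class. The retained set is therefore solvable.

Now let $\theta_i=g_i\sigma_i$, with $|B|=3$, or with $|B|=4$ and $R$ even. The set $B$ and all sets of size at most one are solvable. If $\theta_i$ is constant, so is the expectation in Lemma~\ref{del}(a) for $D=\{i\}$. Otherwise, $B\setminus\{i\}$ is solvable exactly when
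\[
\log\frac{\cosh(\phi_i+g_i)}{\cosh(\phi_i-g_i)}=2\artanh(t\tanh\phi_i),\qquad t=\tanh g_i\ne0,
\]
is affine. This is a function of two signs, or an odd function of three. It is affine exactly when its top-degree coefficient vanishes, that is, when $\sum_a\artanh(t\alpha_a)=0$. This is the same as $\prod_a(1+t\alpha_a)=\prod_a(1-t\alpha_a)$. Subtracting and dividing by $2t$ gives \eqref{balance}.

It remains to delete two features $i,j$ when $|B|=4$. In class $y$, the remaining pair has the odds ratio of the table $\sum_{s_i,s_j}R\,e^{\theta_i(y)s_i+\theta_j(y)s_j}$. Since $R$ is even, negating both weights reverses both arguments of this table and preserves its odds ratio. The odds ratio thus depends on $y$ only through $\sigma_i(y)\sigma_j(y)$. Its constancy is precisely the additional requirement on quadruples.
\end{proof}

The next lemma is a small case of the splitting theorem for product tensors of \citet{lovitz}. We include a direct proof.

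\begin{lemma}\label{split}
Let $f_1+\dots+f_r=0$ on a cube of signs, where each $f_a$ is a nonzero multiple of a log-affine function. Call a coordinate \emph{relevant} if some ratio $f_a/f_b$ depends on it.
\begin{enumerate}
\item[(a)] If $r=3$, at most one coordinate is relevant.
\item[(b)] If $r=4$, either at most two coordinates are relevant, or the terms form two pairs that each sum to zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Changing $s_k$ from $-1$ to $1$ multiplies $f_a$ by a constant $\rho_{ak}$. Coordinate $k$ is relevant exactly when these multipliers are not all equal. Write $f_a^-$ for the restriction to $s_k=-1$. For every $b$,
\begin{equation}\label{elim}
\sum_a(\rho_{ak}-\rho_{bk})f_a^-=0.
\end{equation}
This relation cannot have exactly one nonzero term. So if $r-1$ multipliers of a coordinate agree, all $r$ agree.

(a) If $k$ is relevant, its three multipliers are distinct. By \eqref{elim}, the three functions $f_a^-$ are proportional. No other coordinate is then relevant.

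(b) Let $k$ be relevant. Suppose one multiplier, say $\rho_{4k}$, differs from each of the others. Then \eqref{elim} with $b=4$ has three nonzero terms. By (a), outside $k$ and at most one further coordinate, the first three multipliers agree, and hence all four do. Otherwise, after relabeling, $\rho_{1k}=\rho_{2k}\ne\rho_{3k}=\rho_{4k}$. Then \eqref{elim} gives $f_3^-+f_4^-=0$, so $f_3+f_4=0$ and $f_1+f_2=0$.
\end{proof}

\paragraph{Setting for Lemmas \ref{one}--\ref{large}.}
Assume that no feature is redundant and every set of at least $n-2$ features is solvable. Then \eqref{tilt} holds. By Lemma~\ref{del}, we may restrict to one component $B$ of $G$, whose subsets missing at most two features are solvable.

For each $i\in B$, choose two distinct values of $\theta_i$. Subtract their midpoint from $\theta_i$ and absorb the corresponding factor into $R$. This leaves $G$ unchanged, and the chosen values become $\pm h_i/2$ with $h_i>0$. Let $E_\pm$ denote expectation under the auxiliary laws
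\[
P_\pm(s)\propto R(s)\exp\Big(\pm\frac12\sum_{i\in B}h_is_i\Big).
\]
These need not be class-conditional laws. However, the law of $s_i$ given $s_{-i}$ under each of them agrees with that in some class. By Lemma~\ref{del}(a), there is an affine function $\ell_i=w_{i0}+\sum_{k\in B\setminus\{i\}}w_{ik}s_k$ such that
\begin{equation}\label{ell}
E_+[e^{-h_is_i}|s_{-i}]=e^{-\ell_i},\qquad E_-[e^{h_is_i}|s_{-i}]=e^{\ell_i}.
\end{equation}
The two expectations are reciprocal because they are opposite ratios of the same two conditional normalizers.

Introduce a constant coordinate $s_0=1$, which is not a feature, and put
\[
B_0=B\cup\{0\},\qquad \xi_{ij}=\sum_{k\in B_0\setminus\{i,j\}}w_{ik}s_k,\qquad N(i)=\{k\in B_0\setminus\{i\}:w_{ik}\ne0\}.
\]
Thus $\ell_i=\xi_{ij}+w_{ij}s_j$.

\begin{lemma}\label{one}
For distinct $i,j\in B$:
\begin{enumerate}
\item[(a)] $\sum_{k\in B_0\setminus\{i\}}|w_{ik}|<h_i$, and $e^{2\phi_i}=F_{h_i}(\ell_i)$.
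\item[(b)] $i$ and $j$ are adjacent if and only if $w_{ij}\ne0$. In that case
\begin{equation}\label{compat}
\frac{\cosh(h_i-w_{ij})-\cosh\xi_{ij}}{\sinh h_i\sinh w_{ij}}
=\frac{\cosh(h_j-w_{ji})-\cosh\xi_{ji}}{\sinh h_j\sinh w_{ji}},
\end{equation}
and this identity also holds with $s_0=-1$.
\item[(c)] If $i$ has at least two neighbors in $G$, then $\theta_i=\sigma_ih_i/2$ for a nonconstant sign function $\sigma_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $h=h_i$, $w=w_{ij}$ and $\xi=\xi_{ij}$.

(a) By \eqref{ell}, $e^{-\ell_i}$ lies strictly between $e^{-h}$ and $e^h$ at every state. Maximizing $|\ell_i|$ gives the inequality. Solving \eqref{ell} for the conditional odds of $s_i$ under $P_+$ gives
\[
e^{2\phi_i+h}=\frac{e^h-e^{-\ell_i}}{e^{-\ell_i}-e^{-h}}=e^hF_h(\ell_i).
\]

(b) Using $2\sinh u\sinh v=\cosh(u+v)-\cosh(u-v)$, the odds ratio of $R$ in $(s_i,s_j)$ is
\[
\frac{F_h(\xi+w)}{F_h(\xi-w)}
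=\frac{\cosh(h+w)-\cosh\xi}{\cosh(h-w)-\cosh\xi}
=1+\frac{2\sinh h\sinh w}{\cosh(h-w)-\cosh\xi}.
\]
The denominator is positive by (a). The ratio equals $1$ exactly when $w=0$. Computing the same odds ratio from $j$ gives \eqref{compat}. Since $\cosh$ is even, reversing all signs extends the identity to $s_0=-1$.

(c) Suppose $\theta_i$ takes a third value $h/2+d$, so that $d\notin\{0,-h\}$. Put $\mu=E_+[s_i|s_{-i}]$. By Lemma~\ref{del}(a), $f=\cosh d+\mu\sinh d$ is log-affine. Since $e^{-\ell_i}=\cosh h-\mu\sinh h$,
\[
f\sinh h+e^{-\ell_i}\sinh d-\sinh(h+d)=0.
\]
All three coefficients are nonzero. By Lemma~\ref{split}(a), $\ell_i$ depends on at most one feature. By (b), $i$ has at most one neighbor.
\end{proof}

Put $\tau_{ik}=\tanh w_{ik}$. The function $\cosh\xi_{ij}$ is the even part of $\prod_{k}(\cosh w_{ik}+s_k\sinh w_{ik})$, where $k$ ranges over $B_0\setminus\{i,j\}$. Comparing coefficients of $s_ks_l$ in \eqref{compat} therefore gives, for adjacent $i,j$, a constant $\gamma_{ij}\ne0$ with
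\begin{equation}\label{prod}
\tau_{ik}\tau_{il}=\gamma_{ij}\tau_{jk}\tau_{jl}\qquad\text{for all distinct }k,l\in B_0\setminus\{i,j\}.
\end{equation}

\begin{lemma}\label{clique}
If $|N(i)|\ge3$ for some $i\in B$, there is a set $K\in\{B,B_0\}$ with $|K|\ge4$ such that $N(j)=K\setminus\{j\}$ for all $j\in B$.
\end{lemma}
\begin{proof}
Let $j$ be adjacent to $i$. The set $N(i)\setminus\{j\}$ has at least two elements. Applying \eqref{prod} to its pairs shows that it is contained in $N(j)\setminus\{i\}$. The latter set then has at least two elements, and the same argument gives the reverse inclusion. Hence $N(i)\cup\{i\}=N(j)\cup\{j\}$. This equality propagates through the connected component $B$.
\end{proof}

\begin{lemma}\label{path}
If $|N(i)|\le2$ for all $i\in B$, and $B$ is not a triangle of $G$, then $B$ is a chain or a ring.
\end{lemma}
\begin{proof}
The component is a path or a cycle. If $i$ has two neighbors, then $w_{i0}=0$. Since $\log F_h$ is odd, $\phi_i$ is then an odd function of two signs, hence linear. By \eqref{fourier}, $J_C=0$ whenever $i\in C$ and $|C|\ne2$. Every member of a set $C$ with $J_C\ne0$ and $|C|\ge3$ would have two neighbors, so no such set exists. Up to a constant, $\log R$ thus consists of edge terms and linear terms at the ends. Move the latter into the end weights.

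By Lemma~\ref{one}(c), features of degree two have $\theta_i=\sigma_ih_i/2$. These features form a connected set, so it suffices to show that $\sigma_i\sigma_j$ is constant for two adjacent ones. Let $k$ and $l$ be their respective other neighbors. They are distinct because $B$ is not a triangle.

Put $u=\tanh J_{ki}$, $t=\tanh J_{ij}$, $v=\tanh J_{jl}$, $a=\tanh\theta_i(y)$ and $b=\tanh\theta_j(y)$. All are nonzero. Summing out $s_i,s_j$ contributes a table proportional to
\[
M(s_k,s_l)=(1+tab)+u(a+tb)s_k+v(b+ta)s_l+uv(t+ab)s_ks_l.
\]
Since $B\setminus\{i,j\}$ is solvable, its odds ratio does not depend on $y$. Expansion gives
\begin{align*}
M_{++}M_{--}-M_{+-}M_{-+}&=4uvt(1-a^2)(1-b^2),\\
M_{++}M_{--}+M_{+-}M_{-+}&=L+4t(1-u^2)(1-v^2)\,ab,
\end{align*}
where $L$ depends only on $u,t,v,a^2,b^2$. These five numbers do not depend on $y$. The first line is therefore a nonzero constant. The odds ratio determines the quotient of the two lines, so $ab$ is constant. Hence $\sigma_i\sigma_j$ is constant.
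\end{proof}

\begin{lemma}\label{large}
In Lemma~\ref{clique}, $|K|=4$.
\end{lemma}
\begin{proof}
Suppose $|K|\ge5$. Then $|B|\ge4$, all pairs in $B$ are adjacent, and $\theta_i=\sigma_ih_i/2$ for every $i\in B$. We may replace any feature $s_i$ by $-s_i$. This negates $\sigma_i$ and preserves our hypotheses, the numbers $h_j$ and $|w_{jk}|$, and the set $K$.

\medskip\noindent\textbf{Step 1.} \emph{If $w_{ik}=w_{jk}$ for one $k\in K\setminus\{i,j\}$, then $\xi_{ij}=\xi_{ji}$ and $h_i=h_j$.}

There are at least three ratios $\tau_{il}/\tau_{jl}$ with $l\in K\setminus\{i,j\}$. By \eqref{prod}, any two have product $\gamma_{ij}\ne0$, so they are all equal. One of them is $1$, so $\xi_{ij}=\xi_{ji}$. The function $\cosh\xi_{ij}$ has nonzero quadratic coefficients and is not constant. Thus \eqref{compat} gives
\[
\sinh h_i\sinh w_{ij}=\sinh h_j\sinh w_{ji},\qquad \cosh(h_i-w_{ij})=\cosh(h_j-w_{ji}).
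\]
Adding twice the first equation to the second gives $\cosh(h_i+w_{ij})=\cosh(h_j+w_{ji})$. All four arguments of $\cosh$ are positive by Lemma~\ref{one}(a). Hence $h_i\pm w_{ij}=h_j\pm w_{ji}$, and $h_i=h_j$.

\medskip\noindent\textbf{Step 2.} \emph{Relations for a double deletion.}

Call $i,j$ \emph{aligned} if $(\sigma_i,\sigma_j)$ takes both values $(1,1)$ and $(-1,-1)$. Since neither function is constant, their joint range contains two opposite points. Every pair is thus aligned, possibly after reversing $s_j$.

Fix an aligned pair. Abbreviate
\[
w=w_{ij},\quad w'=w_{ji},\quad \eta=h_j+w,\quad \eta'=h_i+w',\quad U=e^{-\xi_{ij}},\quad V=e^{-\xi_{ji}}.
\]
In this step all expectations are conditional on $s_{B\setminus\{i,j\}}$. Define
\[
Z=E_+[e^{-h_is_i-h_js_j}],\qquad W=E_+[e^{-h_js_j}].
\]
By alignment and Lemma~\ref{del}(a), $Z=e^{-z}$ for a linear form $z$ in the coordinates $B_0\setminus\{i,j\}$. Iterated expectation and \eqref{ell} give
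\begin{equation}\label{tower}
Z=U\,E_+[e^{-\eta s_j}]=V\,E_+[e^{-\eta's_i}],\qquad W=V\,E_+[e^{-w's_i}].
\end{equation}
For real $a,b$ and $s=\pm1$, we have the identity
\begin{equation}\label{hyp}
\sinh(a+b)\,e^{-as}=\sinh b+\sinh a\;e^{-(a+b)s}.
\end{equation}
Apply it with $(a,b,s)=(h_j,w,s_j)$ and with $(w',h_i,s_i)$, and take expectations. This yields
\begin{equation}\label{three}
W\sinh\eta=\sinh w+\frac ZU\sinh h_j,\qquad
W\sinh\eta'=V\sinh h_i+Z\sinh w'.
\end{equation}
Eliminating $W$,
\begin{equation}\label{four}
\sinh\eta'\Big(\sinh w+\frac ZU\sinh h_j\Big)-\sinh\eta\,\big(V\sinh h_i+Z\sinh w'\big)=0.
\end{equation}
Repeat this derivation under $E_-$, using the second equation in \eqref{ell} and replacing $s$ by $-s$ in \eqref{hyp}. Since $E_-[e^{h_is_i+h_js_j}]=1/Z$, we obtain \eqref{four} with $U,V,Z$ replaced by their reciprocals. Reversing every sign, including $s_0$, makes exactly this replacement. Hence \eqref{four} holds on the whole cube indexed by $B_0\setminus\{i,j\}$, with $s_0$ free.

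\medskip\noindent\textbf{Step 3.} \emph{Every aligned pair satisfies one of the following:}
\begin{enumerate}
\item[(i)] $h_i>h_j$, $w_{ij}=-h_j$ and $Z=U$;
\item[(ii)] $h_j>h_i$, $w_{ji}=-h_i$ and $Z=V$;
\item[(iii)] $h_i=h_j$, $\xi_{ij}=-\xi_{ji}$ and $Z=1$.
\end{enumerate}
If $\eta=0$, then \eqref{tower} and $|w_{ij}|<h_i$ give (i). Likewise, $\eta'=0$ gives (ii).

Otherwise, \eqref{four} is a relation among $1$, $Z/U$, $V$ and $Z$ with four nonzero coefficients. The function $V$ depends on all coordinates in $K\setminus\{i,j\}$, of which there are at least three. By Lemma~\ref{split}(b), the terms cancel in pairs. Note that proportional exponentials of linear forms on the whole cube are equal.

The constant term cannot cancel the $V$ term. If it cancelled the $Z/U$ term, then $Z=U$ and $\sinh w+\sinh h_j=0$, giving $\eta=0$. So it cancels the $Z$ term. Consequently $Z=1$, $UV=1$, and
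\[
(\sinh\eta',\sinh h_i,\sinh w')=\kappa\,(\sinh\eta,\sinh h_j,\sinh w),\qquad \kappa=\frac{\sinh h_i}{\sinh h_j}>0.
\]
Multiplying the cases $s=1$ and $s=-1$ of \eqref{hyp} gives
\[
\sinh^2(a+b)=\sinh^2a+\sinh^2b+2\sinh a\sinh b\cosh(a+b).
\]
Applied to $(h_j,w)$ and $(h_i,w')$, this shows that $\cosh\eta'=\cosh\eta$. Hence $\kappa=1$, which proves (iii).

\medskip\noindent\textbf{Step 4.} \emph{Every aligned pair has $\sigma_i=\sigma_j$.}

Otherwise, after exchanging $i$ and $j$ if necessary, some class has $(\sigma_i,\sigma_j)=(1,-1)$. Compare it with a class having $(1,1)$. Lemma~\ref{del}(a) with $D=\{i,j\}$ shows that $W$ is log-affine. In this step we keep $s_0=1$.

If $\eta\ne0$, Lemma~\ref{split}(a) and the first relation in \eqref{three} show that $Z/U$ depends on at most one feature. If $\eta=0$, then $Z/U=1$. In the same way, the second relation shows that $Z/V$ depends on at most one feature.

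In case (iii), $U$ would depend on at most one feature. But it depends on all of $B\setminus\{i,j\}$, which has at least two elements. In cases (i) and (ii), $U/V$ depends on at most one feature. Then $w_{ik}=w_{jk}$ for some $k\in B\setminus\{i,j\}$. Step 1 gives $h_i=h_j$, contradicting (i) and (ii).

\medskip\noindent\textbf{Step 5.} \emph{The contradiction.}

By Step 4, $\sigma_i=\pm\sigma_j$ for every pair. Reverse features so that all $\sigma_i$ coincide. All pairs are now aligned simultaneously.

No three features $i,j,l$ have equal $h$. Indeed, for a fourth feature $k$, case (iii) would give $w_{ik}=-w_{jk}=w_{lk}=-w_{ik}$, although $w_{ik}\ne0$.

Label four features so that $h_1\ge h_2\ge h_3\ge h_4$. Then $h_1\ge h_2>h_4$, and case (i) gives $w_{14}=w_{24}=-h_4$. By Step 1, $\xi_{12}=\xi_{21}$ and $h_1=h_2$. By case (iii), $\xi_{12}=-\xi_{21}$. Thus $\xi_{12}=0$, contradicting $w_{14}\ne0$.
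\end{proof}

\begin{theorem}[Hereditary Maximum Entropy Equivalence Theorem]
Conditions 1 and 2$^*$ imply hereditary equivalence. If no feature is redundant, they are also necessary for it.
\end{theorem}
\begin{proof}
Condition 2$^*$ gives \eqref{tilt}. By Lemma~\ref{suff} and Lemma~\ref{del}(c), it makes every set solvable. Together with condition 1, the Proposition then gives hereditary equivalence.

Conversely, the Proposition gives condition 1. To obtain condition 2$^*$, we use only that no feature is redundant and that sets of at least $n-2$ features are solvable. By Lemma~\ref{del}(b), it suffices to show that each component $B$ of $G$ is admissible.

If $B$ is a triangle, it is a triple by Lemmas~\ref{one}(c) and~\ref{suff}. Suppose it is not a triangle. If all $|N(i)|\le2$, it is a chain or ring by Lemma~\ref{path}. Otherwise, Lemmas~\ref{clique} and~\ref{large} give $|K|=4$. The case $K=B_0$ would make $B$ a triangle, so $K=B$. Then every $w_{i0}$ is zero, and every $\phi_i$ is odd by Lemma~\ref{one}(a). By \eqref{fourier}, $J_C=0$ for all $C\subseteq B$ of odd size, so $R$ is even on this component. Lemmas~\ref{one}(c) and~\ref{suff} show that $B$ is a quadruple.
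\end{proof}

\section{Proof of Two-Deletion Theorem}

\begin{lemma}\label{ex}
In model \eqref{example}, no feature is redundant, $G$ is complete, and every set of at least $n-1$ features is solvable. The cases $(n,c)=(3,w)$ and $(4,0)$ are a triple and a quadruple, respectively, and both have $J_{[n]}\ne0$.
\end{lemma}
\begin{proof}
The model has the form \eqref{tilt} with nonconstant weights $\theta_i(y)=yh/2$. By construction, $e^{2\phi_i}=F_h(\ell_i)$ with $\ell_i=c+w\sum_{k\ne i}s_k$. Reversing the calculation in Lemma~\ref{one}(a) gives \eqref{ell}. By Lemma~\ref{del}(a), every single deletion leaves a solvable set. The odds ratio calculated in Lemma~\ref{one}(b) exceeds $1$, so $G$ is complete.

In the two special cases, the proof of Lemma~\ref{suff} turns solvability after single deletions into \eqref{balance}. For $c=0$ every $\phi_i$ is odd, so $R$ is even. All $\sigma_i$ coincide, so no further requirement arises. In both cases, \eqref{fourier} shows that $J_{[n]}$ is a positive multiple of $\log F_h(3w)-3\log F_h(w)$. This is positive because $\log F_h(0)=0$ and the derivative $\sinh h/(\cosh h-\cosh\ell)$ of $\log F_h$ is strictly increasing on $[0,h)$.
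\end{proof}

\begin{proof}[Proof of the Two-Deletion Theorem]
Section A derives condition 2$^*$ from non-redundancy and solvability of the sets of size at least $n-2$. It also derives solvability of all sets from condition 2$^*$. Neither step uses condition 1. This proves the first claim.

Under condition 2$^*$, every vertex of $G$ has degree at most three. For $n\ge5$, the model of Lemma~\ref{ex} violates this bound. Some set of $n-2$ features is therefore not solvable, which proves the second claim.

For the third, fix $r\ge1$ and let $Y$ be a uniform sign. Generate a Markov chain $Y\to s_1\to\dots\to s_r$, and three further features from $s_r$. Each variable copies its parent and is flipped independently with probability $1/4$. If $A$ contains any of $1,\dots,r$, the posterior depends only on the first such feature, so $A$ is solvable. This covers all deletions of fewer than $r$ features.

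Given only the last three features, with sum $S$, the log-odds are $2\artanh(2^{-r}\tanh(JS))$, where $\tanh J=1/2$. This function is odd in $S$ and strictly concave for $S\ge0$. Its value at $3$ is thus less than three times its value at $1$, so it is not affine in the three features.
\end{proof}

\section{Proof of the Corollaries}

\begin{proof}[Proof of Recovery of Conditional Independence]
(1) The bound follows from Definition~\ref{adm}. The quadruple of Lemma~\ref{ex} attains it.

(2) Under hereditary equivalence, Lemma~\ref{one}(c) shows that each feature has at most one neighbor. The components of $G$ thus have size at most two. Conversely, suppose there are conditionally independent blocks of size at most two. Since $[n]$ is solvable, Lemma~\ref{del}(c) shows that each block is solvable. Their proper subsets have size at most one and are also solvable. Lemma~\ref{del}(c) now makes every set solvable.

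(3) Under condition 2, the factorization of $P(s|y)$ shows that deletion leaves the remaining weights unchanged. Conversely, if they are unchanged, the expectation in Lemma~\ref{del}(a) is constant for each $D=\{i\}$. Choose $y,y'$ with $\theta_i(y)\ne\theta_i(y')$. That expectation then determines the conditional law of $s_i$, so $\phi_i$ is constant. By \eqref{fourier}, $G$ has no edges, which is condition 2.
\end{proof}

\begin{proof}[Proof of Approximate Equivalence]
Let $Q$ satisfy condition 2$^*$. Then $q=Q(y|s_A)$ is a softmax model, and its excess cross-entropy over $H(Y|X)$ is
\[
H(Y|T_A)-H(Y|X)+E\,\mathrm{KL}\big(P(\cdot|s_A)\,\|\,Q(\cdot|s_A)\big).
\]
The first difference equals $I(X;Y|T_A)$ because $H(Y|X)=H(Y|X,T_A)$. By the chain rule, the last term is at most $\mathrm{KL}(P_{T,Y}\|Q)$. Taking the infimum over $Q$ proves the first bound. The choice $Q(s,y)=P(y)\prod_iP(s_i|y)$ proves the second.
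\end{proof}

\end{document}
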